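# Optimal Clusterings Beyond the Minimum Average Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $c_k$ be the least cost of dividing $n$ data points into $k$ clusters under a submodular objective. Minimum average cost clustering finds an optimal $k$-clustering when $(k,c_k)$ is a vertex of the lower convex hull of these $n$ points, while the problem for arbitrary $k$ is NP-hard. We define the *depth* of $k$ as the number of other points that must be deleted to make $(k,c_k)$ a vertex. For every fixed $d$ and every submodular function, we compute optimal $k$-clusterings for all $k$ of depth at most $d$ in deterministic polynomial time. Equivalently, the Dilworth truncation remains tractable when any $d$ values of the number of clusters are forbidden. The exponent must grow with $d$, and depth cannot be replaced by the distance from $k$ to a hull vertex.

## 1 Introduction

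Let $V$ be a set of $n$ data points, and let $f:2^V\to\mathbb R$ be a submodular function with $f(\emptyset)=0$, given by a value oracle. Cut functions and entropy functions are the standard examples. A partition $\mathcal P$ of $V$ into nonempty clusters has cost $f[\mathcal P]=\sum_{S\in\mathcal P}f(S)$. We write $c_k$ for the least cost of a partition into $k$ clusters, and call a minimizer an *optimal $k$-clustering*.

Finding one is NP-hard when $k$ is part of the input [9], and exact algorithms have followed two separate lines. The first lets the data choose $k$. Nagano, Kawahara and Iwata [13] minimize the average cost $f[\mathcal P]/(|\mathcal P|-\beta)$ for all $\beta$, by minimizing $f[\mathcal P]-\lambda|\mathcal P|$ for all $\lambda$. The resulting minimum average cost (MAC) clusterings belong to Narayanan's principal sequence of partitions [15]. As [13] points out, they supply optimal $k$-clusterings for only some $k$, and possibly for none with $1<k<n$. Later work computes this sequence faster [3, 7], uses it to approximate the missing values [4], or adds one separation constraint [1].

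The second line fixes $k$. Polynomial algorithms are known for every fixed $k$ in graphs [9] and hypergraphs [2]. For general submodular functions, the published algorithms cover $k=3$ [16], $k=4$ [10] and $k=5$ [12].

In this paper, we show that both lines are cases of one theorem. Say that $k$ has depth at most $d$ if some linear penalty $c_j-\lambda j$ ranks at most $d$ other numbers of clusters as high as $k$. MAC clustering treats depth $0$, and a fixed $k$ has depth at most $k-1$. **Our main result, Theorem 6, computes optimal $k$-clusterings for all $k$ of depth at most $d$ in time $n^{(d+1)^{O(1)}}$.** Here $k$ may be linear in $n$ and far from every value that MAC clustering returns. In particular, the second best, third best, and in general $d$-th best number of clusters under a linear penalty can be found exactly.

The proof shows that some union of optimal clusters can be recovered from boundedly many data points. Guessing terminals goes back to [9], and uncrossing many cuts into a cheaper partition is central to [2]. There are two new ingredients. When there are many clusters, we show that a cheap cut of the Dilworth truncation splits only $O(d)$ of them. When there are few, we show that a terminal set which fails to identify a union can be replaced by a much smaller one of nearly the same value.

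Section 2 defines depth and gives basic structure properties. Section 3 presents the algorithm, and Section 4 constructs its main subroutine. Section 5 gives a faster algorithm for cut functions, which also handles congruence constraints, and proves lower bounds. Section 6 concludes.

## 2 The Depth of a Number of Clusters

### 2.1 Definition

For $k\in\{1,\dots,n\}$, define
$$\operatorname{depth}(k)=\min_{\lambda\in\mathbb R}\ \bigl|\{j\ne k:\ c_j-\lambda j\le c_k-\lambda k\}\bigr|.$$

**Proposition 1.** *We have $\operatorname{depth}(k)\le d$ if and only if $(k,c_k)$ is a vertex of the lower convex hull of the points $(j,c_j)$ after at most $d$ other points are deleted. Moreover, $\operatorname{depth}(k)\le\min\{k-1,n-k\}$.*

*Proof.* A point is a vertex exactly when it is the unique minimizer of $c_j-\lambda j$ for some $\lambda$. For the second claim, let $\lambda\to\mp\infty$. ∎

For an example, take cycles of lengths $q\ge3$ and $2q$ sharing one vertex. Give the edges of a cycle of length $\ell$ weight $(\ell-1)/\ell$, and let $f[\mathcal P]$ be the total weight between clusters. Cutting $j\ge2$ edges of a cycle creates $j-1$ more components and costs $j-1+(\ell-j)/\ell$. Hence $c_k\ge k-1$, with equality only for $k\in\{1,q,2q,n\}$. The hull vertices are the two trivial clusterings, while $q$ and $2q$ have depth $1$.

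### 2.2 Structure property

Fix $\lambda$. Put $g(\emptyset)=0$ and $g(S)=f(S)-\lambda$ for $S\neq\emptyset$, so that $g[\mathcal P]=f[\mathcal P]-\lambda|\mathcal P|$. The *Dilworth truncation* is
$$\hat g(S)=\min\{g[\mathcal P]:\mathcal P\text{ is a partition of }S\}.$$
It is submodular, and a minimizing partition can be found with $O(n)$ submodular minimizations ([17, Chapter 48], [13, §4]).

We assume that $\lambda$ is *generic*: partitions with different numbers of clusters never have equal $g$-value. To ensure this, replace $\lambda$ by $\lambda+\epsilon$ with $\epsilon$ infinitesimal. Values become pairs compared lexicographically. This suffices because submodular functions can be minimized in strongly polynomial time using only additions, subtractions and comparisons [11]. A minimizer for $\lambda+\epsilon$ is also one for $\lambda$.

Call a nonempty set $Z$ *solid* if $\hat g(Z)=g(Z)$.

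**Lemma 2.** *If a solid set $Z\subseteq S$ meets at least two clusters of a partition of $S$, then merging all clusters it meets strictly decreases the $g$-value. Consequently, $S$ has a unique optimal partition $\pi(S)$, whose clusters are the maximal solid subsets of $S$.*

*Proof.* Let $Z$ meet $R_1,\dots,R_m$. Applying submodularity to $Z\cup R_1\cup\dots\cup R_{i-1}$ and $R_i$ for each $i$ gives
$$g(Z)+\sum_i g(R_i)\ge g\Bigl(\bigcup_i R_i\Bigr)+\sum_i g(Z\cap R_i).$$
The last sum exceeds $g(Z)$ by solidity and genericity. Thus every solid subset lies in one cluster of any optimal partition. Those clusters are themselves solid. ∎

The *rank* of $k$ is the number of $j$ with $c_j-\lambda j<c_k-\lambda k$. Let $\mathcal Q$ be an optimal $k$-clustering, where $k$ has rank at most $d$. Call a partition $\mathcal P$ of $V$ *cheap* if $g[\mathcal P]\le g[\mathcal Q]$. Then
$$\text{cheap partitions have at most } d+1 \text{ different numbers of clusters.}\tag{1}$$

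*Identifying* two points means treating them as a single point. This preserves submodularity.

**Lemma 3.** *One can make all clusters of $\mathcal Q$ solid by identifying at most $d$ pairs of points, each pair lying in one cluster of $\mathcal Q$.*

*Proof.* The partition $\mathcal R=\bigcup_{Z\in\mathcal Q}\pi(Z)$ is cheap. If $\mathcal R\ne\mathcal Q$, identify two points that $\mathcal R$ separates and $\mathcal Q$ does not. The new $\mathcal R$ divides no cluster of the old one, since otherwise the merge in Lemma 2 would improve it while keeping the pair together. So $\mathcal R$ becomes strictly coarser and stays cheap. By (1), this happens at most $d$ times. ∎

## 3 The clustering algorithm

The algorithm relies on a procedure FINDUNIONS, which is constructed in Section 4. A *proper union* of a partition is the union of some, but not all, of its clusters.

**Lemma 4.** *Let $d\geq1$. FINDUNIONS$(V,d)$ lists nonempty proper subsets of $V$ in time $n^{O(d^{12})}$, with the following guarantee. Suppose that $k\ge2$ has rank at most $d$ and that some optimal $k$-clustering has only solid clusters. Then the list contains a proper union of some optimal $k$-clustering.*

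A *table* for a set stores at most one partition for each number of clusters, always keeping the cheapest seen so far. Tables for disjoint sets are *combined* by choosing one entry from each and minimizing the cost for every total number of clusters. Dynamic programming does this in polynomial time.

---
**Algorithm** SOLVE$(V,d)$

*Input:* A ground set $V$ and an integer $d\ge0$.
*Output:* A table containing an optimal $k$-clustering for every $k$ of rank at most $d$.

**1:** If $d=0$, return $\pi(V)$.

**2:** For every way of identifying at most $d$ pairs of points, do the following in the resulting instance.

(a) For each $R\in\pi(V)$, start a table with the entry $\{R\}$. For each $X$ listed by FINDUNIONS$(R,d)$, insert the combination of SOLVE$(X,d-1)$ and SOLVE$(R\setminus X,d-1)$.

(b) Combine the tables of all $R\in\pi(V)$, and insert the result into the output table.

---

**Theorem 5.** *For any $\lambda\in\mathbb R$ and any $K\subsetneq\{1,\dots,n\}$ with $|K|\le d$, a minimizer of $f[\mathcal P]-\lambda|\mathcal P|$ subject to $|\mathcal P|\notin K$ can be computed deterministically in time $n^{O((d+1)^{13})}$.*

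*Proof.* For generic $\lambda$, the best number outside $K$ has rank at most $d$. It therefore suffices to prove that SOLVE is correct. We use induction on $d$, the case $d=0$ being clear.

Let $\mathcal Q$ be an optimal $k$-clustering with $k$ of rank at most $d$, and consider the identifications of Lemma 3. They keep $\mathcal Q$ optimal and do not increase the rank. By Lemma 2, $\mathcal Q$ now refines $\pi(V)$.

Fix $R\in\pi(V)$, and let $k_R$ be the number of clusters of $\mathcal Q$ in $R$. Any partition of $R$ can be substituted for these clusters. Hence they form an optimal $k_R$-clustering of $R$, and $k_R$ has rank at most $d$ in $R$. We must show that the table of $R$ is optimal at $k_R$. This is clear if $k_R=1$.

Otherwise, Lemma 4 supplies a proper union $X$ of an optimal $k_R$-clustering $\mathcal Q'$ of $R$. Let $A$ be the set of numbers of clusters of those partitions of $X$ whose $g$-value is at most that of $\mathcal Q'$ restricted to $X$. Define $B$ likewise for $R\setminus X$. Every number in $A+B$ is at least $2$ and is realized by a partition of $R$ of value at most $g[\mathcal Q']$. The number $1$ is realized as well, because $R$ is solid. Since $|A+B|\ge|A|+|B|-1$, we obtain $|A|+|B|\le d+1$.

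The two restrictions of $\mathcal Q'$ are optimal for their numbers of clusters. These numbers have ranks $|A|-1$ and $|B|-1$, both at most $d-1$. By induction, the table of $R$ is optimal at $k_R$.

The recursion has $d$ levels, and each call with $d\ge1$ makes $n^{O(d^{12})}$ further calls. ∎

The main theorem follows.

**Theorem 6.** *For any submodular $f$, optimal $k$-clusterings for all $k$ of depth at most $d$ can be computed deterministically in time $n^{O((d+1)^{13})}$ in total.*

*Proof.* For each $K$ as in Theorem 5, we compute all vertices of the lower hull of $\{(j,c_j):j\notin K\}$, following the algorithm SPLIT of [13]. Since $c_1\le\dots\le c_n$, the two ends are obtained at $\lambda=\pm(c_n-c_1+1)$. Given two points on the hull, apply Theorem 5 at the $\lambda$ where they tie. If the result is no better, no vertex lies between them. Otherwise we obtain a hull point between them and recurse on both sides. This takes $O(n)$ calls for each $K$. By Proposition 1, every $k$ of depth at most $d$ is found. ∎

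## 4 Finding a union of clusters

For disjoint sets $X_1,\dots,X_m$, write
$$I(X_1,\dots,X_m)=\sum_i f(X_i)-f\Bigl(\bigcup_iX_i\Bigr).$$
This is the saving from merging the sets. It is nonnegative and nondecreasing in each argument, by submodularity. It also equals $\sum_{i\ge2}I(X_1\cup\dots\cup X_{i-1},X_i)$. The same facts hold with $\hat g$ in place of $f$.

### 4.1 Many clusters

In this subsection, $\mathcal Q=\{V_1,\dots,V_k\}$ satisfies (1) and has solid clusters. A set $A$ *splits* $V_i$ if both $V_i\cap A$ and $V_i\setminus A$ are nonempty.

**Lemma 7.** *If $\hat g(A)+\hat g(V\setminus A)\le g[\mathcal Q]$, then $A$ splits at most $2d+1$ clusters of $\mathcal Q$.*

*Proof.* Let $A$ split $V_1,\dots,V_m$. Put
$$\sigma_i=\hat g(V_i\cap A)+\hat g(V_i\setminus A)-g(V_i)\ge0,$$
and assume $\sigma_1\le\dots\le\sigma_m$. The function $\gamma(U)=\sum_{i=1}^k\hat g(V_i\cap U)-\hat g(U)$ is nondecreasing. The hypothesis says that $\gamma(A)+\gamma(V\setminus A)\ge\sum_i\sigma_i$. By symmetry, assume $\gamma(A)\ge\frac12\sum_i\sigma_i$.

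For $0\le t\le m/2$, define
$$U_t=V\setminus\bigcup_{i\le t}(V_i\setminus A),\qquad \mathcal R_t=\pi(U_t)\cup\bigcup_{i\le t}\pi(V_i\setminus A).$$
Since $A\subseteq U_t$, we have
$$g[\mathcal R_t]=g[\mathcal Q]+\sum_{i\le t}\sigma_i-\gamma(U_t)\le g[\mathcal Q].$$
By Lemma 2, $\mathcal R_t$ refines $\mathcal R_{t-1}$. The refinement is strict, because the solid set $V_t\subseteq U_{t-1}$ lies in one cluster of $\mathcal R_{t-1}$ and is divided by $\mathcal R_t$. Now (1) gives $\lfloor m/2\rfloor\le d$. ∎

**Lemma 8.** *For every $\mathcal H\subseteq\mathcal Q$ there is $\mathcal D\subseteq\mathcal Q\setminus\mathcal H$ with $|\mathcal D|\le d$ such that every member of $\mathcal Q\setminus(\mathcal H\cup\mathcal D)$ is a cluster of $\pi(V\setminus\bigcup\mathcal D)$.*

*Proof.* Start with $\mathcal D=\emptyset$. The partition $\mathcal D\cup\pi(V\setminus\bigcup\mathcal D)$ is always cheap, and $\mathcal Q$ refines it. If a member of $\mathcal Q\setminus(\mathcal H\cup\mathcal D)$ is a proper subset of its cluster, add it to $\mathcal D$. By Lemma 2, the partition becomes strictly finer. By (1), this happens at most $d$ times. ∎

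**Proposition 9.** *If $k\ge2(d+1)^2$, there are disjoint $S,T\subseteq V$ with $|S|+|T|\le2(d+1)^2$ and the following property. For every minimizer $A$ of $\hat g(A)+\hat g(V\setminus A)$ subject to $S\subseteq A\subseteq V\setminus T$, some cluster of $\pi(A)$ belongs to $\mathcal Q$.*

*Proof.* Apply Lemma 8 repeatedly, each time taking $\mathcal H$ to be the union of the families already obtained. This gives disjoint families $\mathcal D_1,\dots,\mathcal D_{2d+2}$. Choose a family $\mathcal A$ of $2d+2$ further clusters. Let $S$ contain one point of each member of $\mathcal A$, and let $T$ contain one point of each member of $\bigcup_s\mathcal D_s$.

The set $\bigcup\mathcal A$ is feasible and has value at most $g[\mathcal Q]$. By Lemma 7, $A$ splits at most $2d+1$ clusters. Hence some $Z\in\mathcal A$ and some index $s$ satisfy
$$Z\subseteq A\subseteq V\setminus\textstyle\bigcup\mathcal D_s.$$
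By the choice of $\mathcal D_s$, the set $Z$ is a maximal solid subset of $V\setminus\bigcup\mathcal D_s$. It is therefore a maximal solid subset of $A$. ∎

### 4.2 Few clusters

Now let $\mathcal Q=\{V_1,\dots,V_k\}$ be any optimal $k$-clustering with $k\ge2$. Put $\kappa(X)=I(X,V\setminus X)$. This function is symmetric and submodular, so it also satisfies
$$\kappa(X)+\kappa(Y)\ge\kappa(X\setminus Y)+\kappa(Y\setminus X).$$
A partition with a cluster $R$ costs $f(V)+\kappa(R)+I(\text{other clusters})$. As $I$ is monotone,
$$\text{moving a set } B \text{ into } R \text{ raises the cost by at most } \kappa(R\cup B)-\kappa(R).\tag{2}$$

A *sample* is a set $T$ meeting every $V_i$, and we write $T_i=T\cap V_i$. An *$i$-set* is a set $C$ with $C\cap T=T_i$. Let $\rho_i(T)$ be the minimum of $\kappa$ over $i$-sets, and let $\rho(T)=\sum_i\rho_i(T)$. The *excess* of an $i$-set is $e(C)=\kappa(C)-\rho_i(T)$. For every $i$-set $C$,
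$$\kappa(X\cup C)\le\kappa(X)+e(C)\quad\text{if }T_i\subseteq X,\tag{3}$$
$$\kappa(X\setminus C)\le\kappa(X)+e(C)\quad\text{if }T_i\cap X=\emptyset,\tag{4}$$
because $X\cap C$ and $C\setminus X$, respectively, are $i$-sets.

Moving an $i$-set $C$ into $V_i$ empties no cluster. Thus (2) and optimality give $\kappa(V_i\cup C)\ge\kappa(V_i)$, and hence $\kappa(C\cap V_i)\le\kappa(C)$. This is the isolation argument of [6]. In particular,
$$\rho_i(T)=\min\{\kappa(A):T_i\subseteq A\subseteq V_i\}.\tag{5}$$

For $u\notin T\setminus T_i$, let $C_i(u)$ be the unique minimal minimizer of $\kappa$ among $i$-sets containing $u$. For $u\in V_i$, write $D(u)=C_i(u)$. The preceding paragraph shows that $D(u)\subseteq V_i$. Moreover,
$$v\in D(u)\ \Longrightarrow\ D(v)\subseteq D(u).\tag{6}$$
Indeed, $\kappa(D(u)\cup D(v))\ge\kappa(D(u))$, so $\kappa(D(u)\cap D(v))\le\kappa(D(v))$, and $D(v)$ is minimal.

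Define
$$\delta=\delta(T)=\max_{u\in V}e(D(u)),\qquad U_i=\{u\notin T\setminus T_i: e(C_i(u))\le\delta\}.$$
Then $V_i\subseteq U_i$. The *confusion digraph* of $T$ has nodes $1,\dots,k$. For $p\neq j$, it has the arc $p\to j$ if $U_p\cap V_j$ cannot be covered by at most $k^2$ sets $D(v)$ with $v\in V_j$.

**Lemma 10.** *If the confusion digraph of $T$ is strongly connected, there is a sample $T'$ with $|T'|\le k^3$ and $\rho(T')\ge\rho(T)-7k^6\delta$.*

*Proof.* Fix an index $r$. By (5), it suffices to find a nonempty $S\subseteq V_r$ with $|S|\le k^2$ such that
$$\kappa(A)\ge\rho_r(T)-7k^5\delta\qquad\text{whenever }S\subseteq A\subseteq V_r.\tag{7}$$
Choose arcs $p\to j(p)$, for $p\ne r$, that form a tree directed toward $r$. Order the indices by $\prec$ so that $p\prec j(p)$. Below, $p$ and $q$ range over the indices other than $r$.

*Step 1: pins.* For each $p$ we choose $k$ points of $U_p\cap V_{j(p)}$, called the *pins of $p$*. A point is eligible if it lies in $U_p\cap V_{j(p)}$ for some $p$ that still needs pins, and lies in no $D(v)$ with $v$ already chosen. There are fewer than $k^2$ pins in all, so an eligible point exists by the definition of the arcs. Always choose an eligible $u$ with $|D(u)|$ largest, and assign it to such a $p$.

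The sizes $|D(u)|$ do not increase during this process. If an earlier pin $v$ belonged to $D(u)$, then (6) would give $D(v)=D(u)\ni u$, contradicting eligibility. Therefore $u\notin D(v)$ for all distinct pins $u,v$.

Let $S$ be the set of pins in $V_r$. The tree has an arc into $r$, so $|S|\ge k$.

*Step 2: disjoint pieces.* Define
$$M_p=\bigcup_{u\text{ pin of }p}C_p(u)\ \Big\backslash\bigcup_{\substack{v\text{ pin, not of }p\\ v\notin V_p}}D(v),\qquad N_p=M_p\setminus\bigcup_{q\prec p}M_q.$$
By (3) and (4), $M_p$ is a $p$-set of excess at most $k^2\delta$. It contains the pins of $p$. It can contain a pin of $q\ne p$ only if $j(q)=p$, in which case $q\prec p$. Hence the sets $N_p$ are disjoint, and $N_p$ is a $p$-set containing the pins of $p$.

For a pin $u$ of $p$, put
$$K_p=N_p\setminus\bigcup_{v\text{ pin of }p}D(v),\qquad Y_u=\bigl(N_p\cap D(u)\bigr)\setminus\bigcup_{v\text{ pin of }p,\ v\ne u}D(v).$$
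All the sets $K_p$ and $Y_u$ are pairwise disjoint, and $u\in Y_u\subseteq V_{j(p)}\setminus T$. By (4), both $K_p$ and $K_p\cup Y_u$ are $p$-sets of excess at most $\eta:=k^3\delta$. Writing $a_u=I(Y_u,K_p)$, we have
$$I\bigl(Y_u,V\setminus(K_p\cup Y_u)\bigr)-a_u=\kappa(K_p\cup Y_u)-\kappa(K_p)\le\eta.\tag{8}$$

Move each $K_p$ in turn into cluster $p$. The result is a $k$-partition $\mathcal Q'=\{V_1',\dots,V_k'\}$ in which $V_i'$ is an $i$-set. By (2) and (3),
$$f[\mathcal Q']\le c_k+(k-1)\eta.$$
We have $K_p\subseteq V_p'$, and $Y_u\subsetneq V'_{j(p)}$ for every pin $u$ of $p$. By (8), detaching $Y_u$ from any subset of $V'_{j(p)}$ containing it costs at most $a_u+\eta$.

*Step 3: the numbers $a_u$ nearly agree.* Let $u\ne v$ be pins, where $v$ is a pin of $q$. In $\mathcal Q'$, make $Y_u$ a new cluster, and then merge what remains of clusters $q$ and $j(q)$. These contain $K_q$ and $Y_v$, so merging saves at least $a_v$. The result is a $k$-partition and costs at least $c_k$. Thus $a_v\le a_u+k\eta$. With $a=\min_ua_u$, every $a_u$ lies in $[a,a+k\eta]$.

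*Step 4: a competing partition.* A *batch* is a set $F$ of $k-1$ pins in $S$. Write $Y_F=\bigcup_{u\in F}Y_u$, and consider the $k$-partition
$$\mathcal P_F=\{Y_u:u\in F\}\cup\{V\setminus Y_F\}.$$
It arises from $\mathcal Q'$ by $k-1$ detachments, followed by merging the $k$ remainders. Put $B=V_r'\setminus Y_F$ and $O=V\setminus V_r'$. Then
$$f[\mathcal P_F]\le f[\mathcal Q']+(k-1)\bigl(a+(k+1)\eta\bigr)-I\bigl(B,(V'_p)_{p}\bigr).\tag{9}$$

For each $p$, choose a pin $u_p\notin F$ of $p$. Let $A'\subseteq V_r'$ be any set that contains $Y_F$ and every $Y_{u_p}$ with $j(p)=r$. Put $B_0=A'\setminus Y_F$ and $W=V'_r\setminus A'$.

Add the sets $V_p'$ to $B_0$ one at a time, in decreasing order of $\prec$. When $V_p'\supseteq K_p$ is added, $Y_{u_p}$ is already present. Hence $I(B_0,(V_p')_p)\ge(k-1)a$.

Next, with $f(W\mid X)=f(W\cup X)-f(X)$, submodularity gives
$$\begin{aligned}I\bigl(B,(V_p')_p\bigr)-I\bigl(B_0,(V_p')_p\bigr)&=f(W\mid B_0)-f(W\mid B_0\cup O)\\&\ge f(W\mid A')-f(W\mid O)=\kappa(V_r')-\kappa(A').\end{aligned}$$
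Substitute both bounds into (9), and set $\theta=2k^2\eta$. We obtain
$$c_k\le f[\mathcal P_F]\le c_k+\theta-\kappa(V_r')+\kappa(A').$$
The choice $A'=V_r'$ is allowed, and $V_r'$ is an $r$-set. Therefore
$$f[\mathcal P_F]\le c_k+\theta\ \text{ for every batch }F,\qquad \kappa(A')\ge\rho_r(T)-\theta\ \text{ for every }A'\text{ as above}.\tag{10}$$

*Step 5: from pins to pieces.* Suppose that a set $X$ contains a batch $F$. The sets $X\cap Y_u$ for $u\in F$, together with the complement of $X\cap Y_F$, form a $k$-partition. It costs at least $c_k\ge f[\mathcal P_F]-\theta$, so
$$\kappa(X\cap Y_F)+I\bigl((X\cap Y_u)_{u\in F}\bigr)\ge\kappa(Y_F)+I\bigl((Y_u)_{u\in F}\bigr)-\theta.$$
Monotonicity of $I$ yields $\kappa(X\cap Y_F)\ge\kappa(Y_F)-\theta$. By submodularity,
$$\kappa(X\cup Y_F)\le\kappa(X)+\theta.\tag{11}$$

Finally, let $S\subseteq A\subseteq V_r$. Fix a batch $F$ and pins $u_p$ as in Step 4. Take a second batch $F'$ containing all $u_p$ with $j(p)=r$. The set $A\setminus\bigcup_pK_p$ lies in $V_r'$ and contains $S$. Put
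$$A'=\Bigl(A\setminus\bigcup_pK_p\Bigr)\cup Y_F\cup Y_{F'}.$$
By (4) and (11), $\kappa(A')\le\kappa(A)+k\eta+2\theta$. Now (10) gives $\kappa(A)\ge\rho_r(T)-3\theta-k\eta$, which implies (7). ∎

**Proposition 11.** *For each $k\ge2$, one can list in time $n^{O(k^6)}$ a family of sets that contains a proper union of some optimal $k$-clustering.*

*Proof.* Enumerate all of the following data:

- disjoint nonempty sets $T_1,\dots,T_k$ of total size at most $8k^6$;
- a threshold $\delta$ among the values $e(C_i(u))$;
- a set $J\subseteq\{1,\dots,k\}$;
- a set $L$ of at most $k^4$ pairs $(j,v)$ for which $C_j(v)$ is defined.

The sets $C_i(u)$ and $U_i$ are computable from these data by submodular minimization. List the set
$$\bigcup_{i\in J}U_i\ \Big\backslash\bigcup_{(j,v)\in L}C_j(v).\tag{12}$$

To see that this works, let $T^0$ maximize $\rho$ among samples of size at most $k^3$. Starting from $T^0$, repeat the following $7k^6+1$ times: add a point $u$ maximizing $e(D(u))$. Let $T$ be the resulting sample, which has at most $8k^6$ points.

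By (5), each addition raises $\rho$ by the current value of $\delta$. Also, $\delta$ never increases. Indeed, if $A\subseteq V_i$ attains (5) for the enlarged sample and $v\in V_i$, then (3) for the old sample gives $\kappa(A\cup D(v))\le\kappa(A)+e(D(v))$. Hence
$$\rho(T)\ge\rho(T^0)+(7k^6+1)\,\delta(T).$$

Suppose that $\delta(T)>0$. By Lemma 10 and the choice of $T^0$, the confusion digraph of $T$ is not strongly connected. Let $J$ be a nonempty proper set of nodes with no leaving arc. For $p\in J$ and $j\notin J$, cover $U_p\cap V_j$ by at most $k^2$ sets $C_j(v)\subseteq V_j$. With these pairs as $L$, the set (12) is exactly $\bigcup_{i\in J}V_i$.

Suppose that $\delta(T)=0$. Then $U_1\supseteq V_1$ is a union of $1$-sets of excess zero, so it has excess zero by (3). By (2), moving $U_1$ into $V_1$ gives an optimal $k$-clustering with the cluster $U_1$. This set is listed for $J=\{1\}$ and $L=\emptyset$. ∎

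---
**Procedure** FINDUNIONS$(V,d)$

**1:** For all disjoint $S,T$ with $|S|+|T|\le2(d+1)^2$, find a minimizer $A$ of $\hat g(A)+\hat g(V\setminus A)$ subject to $S\subseteq A\subseteq V\setminus T$. List the clusters of $\pi(A)$.

**2:** For each $k\le n$ with $2\le k<2(d+1)^2$, list the family of Proposition 11.

**3:** Discard $\emptyset$ and $V$.

---

Step 1 consists of $n^{O(d^2)}$ submodular minimizations, and Step 2 takes time $n^{O(d^{12})}$. Propositions 9 and 11 cover all $k\ge2$, which completes the proof of Lemma 4.

## 5 Cut functions and lower bounds

### 5.1 Cut functions

Let $f[\mathcal P]$ be the total weight between clusters in a connected graph with positive weights $w$. A tree on $V$, not necessarily a subgraph, *respects* $\mathcal P$ if every cluster induces a subtree. We use tree packing as in [5, 18], and optimization over a respecting tree as in [3].

**Theorem 12.** *For such $f$, Theorems 5 and 6 hold with running time $n^{O(d+1)}$. Moreover, for a prime power $m$, one can minimize $f[\mathcal P]-\lambda|\mathcal P|$ subject to $|\mathcal P|\equiv r\pmod m$ in time $n^{O(m)}$.*

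*Proof.* In the first problem put $m=d+1$. We may assume $2\le m\le n$, since $m=1$ is unconstrained and $m>n$ permits exhaustive search. In both problems, any $m$ consecutive numbers in $\{1,\dots,n\}$ include an allowed one. Let $\mathcal Q$ be any optimal solution.

Put $h(\mu)=\min_{\mathcal P}(f[\mathcal P]-\mu|\mathcal P|)$. Let $\mu_0>0$ be the least value at which some minimizer has at least $m$ clusters, and put $\mu=\max\{\lambda,\mu_0\}$. We claim that
$$f[\mathcal Q]-\mu|\mathcal Q|-h(\mu)\le3m\mu.\tag{13}$$
If $\mu=\lambda$, take a minimizer with at least $m$ clusters. Fewer than $m$ pairwise merges make it allowed, and each costs at most $\mu$.

If $\mu>\lambda$, there is also a minimizer at $\mu$ with fewer than $m$ clusters, so $h(\mu)\ge-m\mu$. Let $k\le m$ be the least allowed number. Since $h(\mu)\le0$, the clusters of any minimizer have average boundary weight at most $2\mu$. Take a minimizer with at least $m$ clusters, keep its $k-1$ lightest clusters, and merge the rest. This gives $c_k\le2m\mu$. Optimality of $\mathcal Q$ and $|\mathcal Q|\ge k$ then give $f[\mathcal Q]-\mu|\mathcal Q|\le c_k$, which proves (13).

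Let $z\le w/\mu$ be a maximal vector in the forest polytope of the complete graph on $V$. By the polymatroid min–max formula, its entries sum to $n+h(\mu)/\mu$. Extend $z$ to a point $y\ge z$ of the spanning tree polytope, and write $y$ as a convex combination of trees. These steps take polynomial time [17, Chapter 40]. By (13), the total of $y$ between clusters of $\mathcal Q$ is at most
$$f[\mathcal Q]/\mu-1-h(\mu)/\mu\le|\mathcal Q|-1+3m.$$
So one of the trees respects $\mathcal Q$ after at most $3m$ edge exchanges. Try all $n^{O(m)}$ resulting trees.

For a fixed tree, deleting an edge set $Y$ gives $|Y|+1$ clusters. The objective $\varphi(Y)$ is submodular, since a graph edge is cut exactly when $Y$ meets its tree path. Submodular minimization subject to a cardinality congruence modulo a prime power $m$ takes time $n^{2m+O(1)}$ [14]. This settles the second problem.

For forbidden numbers, take $\lambda$ generic, so that $\varphi$ has a unique minimizer on every interval of sets. Let $Y^*$ be the best allowed set. Starting from $S=\emptyset$, minimize $\varphi$ over $S\subseteq Y\subseteq Y^*$. If the minimizer misses an element of $Y^*$, add that element to $S$ and repeat. By submodularity the minimizers strictly increase, and all but $Y^*$ have forbidden sizes. Hence $|S|\le d$ at the end. Symmetrically, $Y^*$ is optimal among its supersets avoiding some set $T$ with $|T|\le d$. By submodularity, $Y^*$ minimizes $\varphi$ over all sets containing $S$ and avoiding $T$. Enumerating $S$ and $T$ finds it. ∎

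### 5.2 Lower bounds

**Proposition 13.**

*(a) For $1\le d\le n-2$, a deterministic algorithm for the problem of Theorem 6 needs at least $\binom nd-1$ oracle calls.*

*(b) Even for cut functions, computing $c_{s+1}$ is NP-hard when $s$ has depth $0$.*

*Proof.* (a) The function $|S|(n-|S|)$ has submodular slack at least $2$ on incomparable pairs. Its optimal $(d+1)$-clusterings consist of $d$ singletons and the rest. Lower its value by $1$ on one hidden set of size $n-d$. The function stays submodular, and the unique optimal $(d+1)$-clustering reveals that set. Each query excludes at most one candidate, and $\operatorname{depth}(d+1)\le d$.

(b) Let $H=(N,E)$ have no isolated vertices. We decide whether it has a clique of size $|N|-t$, where $t\ge2$. Take a cycle of length $s=2t$ through a point $o$, and a triangle $\{o,a_v,b_v\}$ for each $v\in N$. Weight these cycles as in §2.1. For each $uv\in E$, add an edge $a_ua_v$ of weight $\xi=1/(2s|E|)$.

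Call a partition *regular* if it consists of the components obtained by deleting the added edges and all edges of some of the cycles. By the calculation in §2.1, every other partition has $f[\mathcal P]-(|\mathcal P|-1)\ge1/s$. For a regular partition that breaks the triangles indexed by $Y\subseteq N$, this quantity is $\xi$ times the number of edges of $H$ meeting $Y$. That is less than $1/s$.

At $\lambda=1$ the optimal numbers of clusters are therefore $1$ and $s$, so $s$ has depth $0$. A regular partition has $1+2|Y|$ or $s+2|Y|$ clusters. By parity, it has $s+1$ clusters exactly when the long cycle is intact and $|Y|=t$. Hence $c_{s+1}$ determines the largest number of edges induced by $|N|-t$ vertices of $H$. ∎

## 6 Concluding remarks

We have shown that the clusterings returned by the minimum average cost criterion form level zero of a hierarchy in which every fixed level is computable in polynomial time. The hierarchy includes every fixed number of clusters, and also numbers that grow with $n$. For cut functions, an exponent independent of $d$ is unlikely, since minimum $k$-cut is W[1]-hard [8].

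The general algorithm is of theoretical interest only. Two questions remain open: whether its exponent $O(d^{13})$ can be reduced to $O(d)$, and whether the congruence constraints of Theorem 12 are tractable for all submodular functions.
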